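\documentclass{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage{thm-restate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{prob}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\C}{\mathcal C}
\newcommand{\Sym}{\mathfrak S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\des}{des}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[$\gamma$-positivity on square roots of conjugacy classes]
{The Eulerian distribution on the square roots of any conjugacy class
is $\gamma$-positive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\des(\pi)$ be the descent number of a permutation $\pi\in\Sym_n$.
We prove that $\sum_{\pi^2\in\C}t^{\des(\pi)}$ is $\gamma$-positive for
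every conjugacy class $\C$ of $\Sym_n$. The class of the identity gives
Wang's theorem on involutions. We also classify the conjugacy classes
whose own descent polynomial is palindromic, and show that exactly six of
these polynomials fail to be $\gamma$-positive. Finally, we find an
asymptotically sharp threshold for the $\gamma$-positivity of the
symmetrized descent polynomial of an arbitrary class. For involutions
this extends Wang's fixed-point free theorem to as many as
$(1-\eps)\sqrt{2n}$ fixed points when $n$ is large.
\end{abstract}

\maketitle

\section{Introduction}

If a real polynomial satisfies $p(t)=t^mp(1/t)$, we call it
\emph{palindromic} with \emph{center} $m/2$. It then has a unique
expansion
\[
  p(t)=\sum_{k=0}^{\lfloor m/2\rfloor}\gamma_k\,t^k(1+t)^{m-2k},
\]
and we call it \emph{$\gamma$-positive} when no $\gamma_k$ is negative.
This property is stronger than unimodality; see \cite{Ath} for a survey.

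For $\pi$ in the symmetric group $\Sym_n$, let $\des(\pi)$ be the number
of indices $i$ with $\pi(i)>\pi(i+1)$. For a partition $\lambda$ of $n$,
let $m_d=m_d(\lambda)$ be the number of parts equal to $d$, and let
$\C_\lambda$ be the class of permutations of cycle type $\lambda$. The
classical example of $\gamma$-positivity is the Eulerian polynomial.

\begin{theorem}[Foata--Sch\"utzenberger \cite{FS}]\label{thm:FS}
The polynomial $\sum_{\pi\in\Sym_n}t^{\des(\pi)}$ is $\gamma$-positive
with center $(n-1)/2$.
\end{theorem}

Let $I_n(t)$ and $J_n(t)$ be the corresponding sums over the involutions
and over the fixed-point free involutions in $\Sym_n$. Guo and Zeng
\cite{GZ} established their unimodality and conjectured the next
statement, which Wang proved.

\begin{theorem}[Wang \cite{Wang}]\label{thm:Wang}
For all $n\ge1$, $I_n(t)$ is $\gamma$-positive with center $(n-1)/2$.
For all even $n\ge18$, $J_n(t)$ is $\gamma$-positive with center $n/2$.
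\end{theorem}

Subsequent work has carried this result to involutions in other groups.
Cao and Liu \cite{CL} proved the analogue for signed involutions, and Zeng
\cite{Zeng} refined that analogue by the number of fixed positions. We stay
in $\Sym_n$ and remove the restriction to involutions. Put
\[
  Q_\lambda(t)=\sum_{\pi\in\Sym_n:\ \pi^2\in\C_\lambda}t^{\des(\pi)},
  \qquad
  A_\lambda(t)=\sum_{\pi\in\C_\lambda}t^{\des(\pi)},
\]
so that $I_n=Q_{(1^n)}$ and $J_n=A_{(2^{n/2})}$. Sections~\ref{sec:Q}
and~\ref{sec:A} extend the two halves of Theorem~\ref{thm:Wang} as
follows.

\begin{restatable}{theorem}{thmQ}\label{thm:Q}
For every $n\ge1$ and every partition $\lambda$ of $n$, the polynomial
$Q_\lambda(t)$ is $\gamma$-positive with center $(n-1)/2$.
\end{restatable}

\begin{restatable}{theorem}{thmA}\label{thm:A}
The polynomial $A_\lambda(t)$ is palindromic if and only if one of the
following holds:
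\begin{enumerate}
\item[(a)] $\lambda$ has no repeated odd part and no part congruent to $2$
modulo $4$;
\item[(b)] $m_1=2$, $m_2=1$, and the parts larger than $2$ satisfy
\textup{(a)};
\item[(c)] $\lambda=(1^n)$ or $\lambda=(3,1,1,1)$;
\item[(d)] $\lambda=(2^{n/2})$.
\end{enumerate}
In all these cases it is $\gamma$-positive, with exactly six exceptions,
namely \textup{(d)} with $n\in\{4,6,8,10,12,16\}$.
\end{restatable}

The polynomials $Q_\lambda$ add up to the Eulerian polynomial, so
Theorem~\ref{thm:Q} also refines Theorem~\ref{thm:FS}. It shows, for
instance, that for every even $r$ the solutions of $\pi^r=\mathrm{id}$
have a $\gamma$-positive descent polynomial. Palindromicity in case (a) of
Theorem~\ref{thm:A} is due to Gessel and Reutenauer
\cite[Theorem~4.1]{GR}. With excedances in place of descents, every class
is known to give a $\gamma$-positive polynomial \cite{DS}.

Since $A_\lambda(t)$ need not be palindromic, we also consider its
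symmetrization
\[
  \widetilde A_\lambda(t)=A_\lambda(t)+t^{n-1}A_\lambda(1/t).
\]
Twice any $Q_\lambda$ is a sum of such polynomials, and one may ask whether
positivity already holds term by term. The answer is governed by
\[
  \delta(\lambda)=\frac{n-2m_2+m_1(m_1-1)}{2n}\ \ge 0.
\]
The mean number of descents on $\C_\lambda$ is $n/2-\delta(\lambda)$
\cite{Ful}. Section~\ref{sec:threshold} establishes the following
threshold.

\begin{restatable}{theorem}{thmT}\label{thm:T}
For every $0<\eps<1$ there is an $n_0$ such that the following holds for
all partitions $\lambda$ of all $n\ge n_0$. If $\delta(\lambda)\le1-\eps$,
then $\widetilde A_\lambda(t)$ is $\gamma$-positive. If
$\delta(\lambda)\ge1+\eps$, then it is not.
\end{restatable}

\begin{corollary}\label{cor:T}
Fix $0<\eps<1$ and let $n$ be sufficiently large.
\begin{enumerate}
\item[(a)] Let $m\le n$ with $m\equiv n\pmod 2$. The symmetrized descent
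polynomial of the involutions in $\Sym_n$ with exactly $m$ fixed points is
$\gamma$-positive if $m\le(1-\eps)\sqrt{2n}$, and is not if
$m\ge(1+\eps)\sqrt{2n}$.
\item[(b)] Let $\C\subseteq\Sym_n$ be a union of conjugacy classes, each
with at most $(1-\eps)\sqrt n$ fixed points. If
$\sum_{\pi\in\C}t^{\des(\pi)}$ is palindromic, then it is
$\gamma$-positive.
\end{enumerate}
\end{corollary}

For $m=0$ the polynomial in (a) is $(1+t)J_n(t)/t$, which has the same
$\gamma$-coefficients as $J_n(t)$ up to a shift of index.
Theorem~\ref{thm:Wang} is an input to the proofs of Theorems~\ref{thm:Q}
and~\ref{thm:A}. The proof of Theorem~\ref{thm:T} does not use it.

\section{Proof of the $\gamma$-positivity of $Q_\lambda(t)$}\label{sec:Q}

The goal of this section is Theorem~\ref{thm:Q}. Let $\mu$ be the M\"obius
function and let
\[
  M_d(x)=\frac1d\sum_{q\mid d}\mu(d/q)\,x^q
\]
be the necklace polynomial, which takes integer values at integers. We
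start from a known generating function.

\begin{theorem}[Gessel--Reutenauer \cite{GR}; see also \cite{DMP,Ful}]
\label{thm:GR}
For every partition $\lambda$ of $n$,
\[
  \frac{tA_\lambda(t)}{(1-t)^{n+1}}=\sum_{x\ge1}L_\lambda(x)t^x,
  \qquad\text{where}\quad
  L_\lambda(x)=\prod_{d\ge1}\binom{M_d(x)+m_d-1}{m_d}.
\]
\end{theorem}

Set $\chi_d=1$ for odd $d$ and $\chi_d=0$ for even $d$. The definition of
$M_d$ gives
\begin{equation}\label{eq:double}
  2M_{2d}(x)=M_d(x^2)-\chi_dM_d(x).
\end{equation}
For $d\ge2$ put $s_d=\sum_{q\mid d,\,q<d}2^{q-d}$. Since $s_2=\frac12$,
$s_3=\frac14$ and $s_d<2^{1-\lceil d/2\rceil}$, we have
\begin{equation}\label{eq:sd}
  s_d\le\tfrac12\ \text{ for all $d\ge2$},\qquad
  s_d\le\tfrac14\ \text{ for odd $d\ge3$}.
\end{equation}

If $f$ is a real polynomial of degree at most $n$ with $f(0)=0$, then
$\sum_{x\ge1}f(x)t^x=th(t)/(1-t)^{n+1}$ for some
$h(t)=\sum_{j=0}^{n-1}h_jt^j$, and
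\begin{equation}\label{eq:recip}
  f(x)=\sum_jh_j\binom{x+n-1-j}{n},\qquad
  (-1)^nf(-x)=\sum_jh_j\binom{x+j}{n}.
\end{equation}
Thus $(-1)^nf(-x)$ corresponds to $t^{n-1}h(1/t)$. Let $V_n$ be the span of
the monomials $x^j$ with $1\le j\le n$ and $j\equiv n\pmod2$. Then
$f\in V_n$ exactly when we can write
\[
  h(t)=\sum_{k=0}^{\lfloor(n-1)/2\rfloor}\gamma_{n,k}(f)\,t^k(1+t)^{n-1-2k}.
\]
Let $\Omega_{n,k}\in V_n$ correspond to $t^k(1+t)^{n-1-2k}$. Let $\Gamma_n$
be the cone of nonnegative combinations of the $\Omega_{n,k}$, and let
$\Gamma_n'$ be the subcone on which $\gamma_{n,0}(f)=f(1)$ vanishes.

The next lemma is the theorem of Br\"and\'en, Ferroni and Jochemko on
Hadamard products \cite[Theorem~1.3]{BFJ}, applied to the polynomials
$\Omega_{n,k}(x+1)$. It also follows from the shuffle rule for
Stembridge's enriched order polynomials \cite{Stem}.

\begin{lemma}[\cite{BFJ,Stem}]\label{lem:prod}
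If $f\in\Gamma_n$ and $g\in\Gamma_m$, then $fg\in\Gamma_{n+m}$.
\end{lemma}

Let $X\colon V_n\to V_{n+1}$ be multiplication by $x$, and let
$Z\colon V_n\to V_{n+2}$ be the inclusion. Write $r=n-1-2k$. Applying
$t\frac{d}{dt}$ to the generating function of $\Omega_{n,k}$, and using
$(1-t)^2=(1+t)^2-4t$, we get
\begin{align}
  X\Omega_{n,k}&=(k+1)\Omega_{n+1,k}+2r\,\Omega_{n+1,k+1},\label{eq:X}\\
  Z\Omega_{n,k}&=\Omega_{n+2,k}-4\,\Omega_{n+2,k+1}.\label{eq:Z}
\end{align}
The first rule is the usual recurrence for the Eulerian
$\gamma$-coefficients. Iterating it gives
\begin{equation}\label{eq:X2}
\begin{split}
  X^2\Omega_{n,k}={}&(k+1)^2\Omega_{n+2,k}
   +\bigl(n+1+(4k+5)r\bigr)\Omega_{n+2,k+1}\\
   &+4r(r-1)\Omega_{n+2,k+2}.
\end{split}
\end{equation}
The middle coefficient equals $6n-4$ for $k=0$. For all $k$ it is at least
\[
  b_n=\begin{cases}n+1&\text{if $n$ is odd},\\
                   3n+2&\text{if $n$ is even},\end{cases}
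\]
because $r\ge1$ implies $(4k+5)r\ge4k+2r+3=2n+1$. The inclusion $Z$ does not
preserve positivity, and the next two lemmas control it by comparison with
$X^2$.

\begin{lemma}\label{lem:base}
Let $d\ge2$. Then $M_d(x^2)\in\Gamma'_{2d}$. If $d$ is odd, then also
$M_d(x)\in\Gamma'_d$.
\end{lemma}

\begin{proof}
We have $M_3(x)=2\Omega_{3,1}$. In the other cases the polynomial in
question has degree $N\ge4$, where $N=2d$ or $N=d$, and it vanishes at
$x=1$. After multiplication by $d$ it is $x^N$ plus $2^\omega-1$ terms
$\pm x^j\in V_N$ with $j\le N/2$. Here $\omega$ is the number of distinct
primes dividing $d$.

Call $f$ \emph{$\eta$-small in $V_n$} if $f\in V_n$, $f(1)=1$ and
$|\gamma_{n,k}(f)|\le\eta\,\gamma_{n,k}(x^n)$ for all $k\ge1$. Compare the
coefficients in \eqref{eq:Z} and \eqref{eq:X2}. For $n\ge2$ we have
$4\le(6n-4)/n$ and $b_n\ge4$, and for $n\ge6$ we have $b_n\ge8$. Hence, if
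$f$ is $\eta$-small in $V_n$, then in $V_{n+2}$ it is
\[
  \max(\eta,1/n)\text{-small when }n\ge2,\qquad
  \max(\eta/2,1/n)\text{-small when }n\ge6.
\]
Now $x^j$ is $1$-small in $V_j$. Also $x$ is $1$-small in $V_5$, where $x$
and $x^5$ have coordinates $(1,-8,16)$ and $(1,22,16)$. So for $n\ge4$ every
monomial of $V_n$ is $1$-small in $V_n$. This settles the case $\omega=1$.

If $\omega\ge2$, then $N\ge3\cdot2^\omega\ge6\omega$, so
$N-2\omega\ge2N/3\ge2^{\omega+1}\ge8$. Each of our monomials $x^j$ is
$1$-small in $V_{N-2\omega}$. After $\omega$ further steps it is
$2^{-\omega}$-small in $V_N$. As there are fewer than $2^\omega$ of them,
the lemma follows.
\end{proof}

\begin{lemma}\label{lem:step}
Let $d\ge2$ and let $n$ be a positive multiple of $d$. If $f\in\Gamma_n'$,
then $\bigl(dM_d(x^2)+n\bigr)f\in\Gamma'_{n+2d}$.
\end{lemma}

\begin{proof}
We have $\Gamma_2'=\{0\}$. For $n=d=3$, the rules \eqref{eq:X} and
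\eqref{eq:Z} give
\[
  (x^6-x^2+3)\,\Omega_{3,1}
  =63\,\Omega_{9,1}+1884\,\Omega_{9,2}+6264\,\Omega_{9,3}+1248\,\Omega_{9,4}.
\]
Let $n\ge4$. Restrict all maps to the spans of the basis elements with
$k\ge1$, and compare maps entrywise in these bases. We must show that, in
degree $n$,
\begin{equation}\label{eq:op}
  X^{2d}+\sum_{q\mid d,\ q<d}\mu(d/q)Z^{d-q}X^{2q}+nZ^d\ \ge\ 0.
\end{equation}
Define commuting maps $U\Omega_{m,k}=\Omega_{m+2,k}$ and
$S\Omega_{m,k}=\Omega_{m+2,k+1}$. Then $Z=U-4S$, and \eqref{eq:X2} gives
$X^2\ge4U+b_mS$ in degree $m$. In particular $U+4S\le\frac12X^2$ in every
degree $m\ge6$. Each $Z$ in the middle sum of \eqref{eq:op} acts in such a
degree, so that sum is at least $-s_dX^{2d}$.

Since $b_{m+2}\ge b_m$, we also have $X^{2d}\ge(4U+b_nS)^d$. Expand this and
$Z^d=(U-4S)^d$ by the binomial theorem, and discard the nonnegative term
$U^d$ of $Z^d$. We obtain $nZ^d\ge-\theta X^{2d}$, where
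\[
  \theta=\max_{1\le l\le d}\frac{n\,4^l}{4^{d-l}b_n^l}
  =\max\Bigl\{\frac{4^{2-d}n}{b_n},\ n\Bigl(\frac4{b_n}\Bigr)^d\Bigr\}.
\]
If $n$ is even, then $\theta\le\frac13$, because $16n/(3n+2)^2\le\frac13$
for $n\ge4$. If $n$ is odd, then $d$ is odd, and either $n=d\in\{5,7\}$, or
$n\ge9$ and $d\ge3$. In each of these cases $\theta\le\frac23$. By
\eqref{eq:sd} we always have $s_d+\theta<1$, which proves \eqref{eq:op}.
\end{proof}

\thmQ*
\begin{proof}
Squaring preserves the length of an odd cycle, and it splits a cycle of
length $2d$ into two cycles of length $d$. Summing Theorem~\ref{thm:GR} over
the classes whose squares lie in $\C_\lambda$ therefore gives
\[
  \frac{tQ_\lambda(t)}{(1-t)^{n+1}}
  =\sum_{x\ge1}t^x\prod_{d\ge1}F_{d,m_d}(x),
\]
where
\begin{equation}\label{eq:F}
  \sum_{N\ge0}F_{d,N}(x)z^N=(1-z)^{-\chi_dM_d(x)}(1-z^2)^{-M_{2d}(x)}.
\end{equation}
By Lemma~\ref{lem:prod} it is enough to show that $F_{d,N}\in\Gamma_{dN}$
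for all $d,N\ge1$. For $d=1$ this is the first half of
Theorem~\ref{thm:Wang}.

Let $d\ge2$. By \eqref{eq:double}, the logarithmic derivative of
\eqref{eq:F} in $z$ is $(\chi_dM_d(x)+zM_d(x^2))/(1-z^2)$. Hence
\[
  NF_{d,N}=\chi_dM_d(x)\,F_{d,N-1}+\bigl(M_d(x^2)+N-2\bigr)F_{d,N-2},
\]
with $F_{d,0}=1$ and $F_{d,-1}=0$. (The case $d=1$ underlies the recurrences
in \cite{GZ}.) Lemmas~\ref{lem:prod} and~\ref{lem:base} give
$F_{d,N}\in\Gamma'_{dN}$ for $N=1,2$. For $N\ge3$ the same conclusion
follows by induction. The first term is handled by those two lemmas, and the
second by Lemma~\ref{lem:step} with $n=d(N-2)$.
\end{proof}

\section{Proof of the $\gamma$-positivity of palindromic $A_\lambda(t)$}
\label{sec:A}

We turn to Theorem~\ref{thm:A}. From now on we write
$\delta=\delta(\lambda)$. The product formula for $L_\lambda$ shows that
\begin{equation}\label{eq:lead}
  L_\lambda(x)=\frac{|\C_\lambda|}{n!}
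  \Bigl(x^n+\Bigl(\tbinom{m_1}2-m_2\Bigr)x^{n-1}+\cdots\Bigr).
\end{equation}
Comparing with \eqref{eq:recip} recovers the fact that the mean of $\des$ on
$\C_\lambda$ is $n/2-\delta$. For $d\ge2$ we have
\[
  dM_d(e^u)=\sum_{j\ge1}\frac{(du)^j}{j!}
  \prod_{p\mid d,\ p\text{ prime}}(1-p^{-j}).
\]
So every $M_d$, and hence $L_\lambda$, is positive on the real interval
$(1,\infty)$.

\thmA*
\begin{proof}
We first check the listed classes. In cases (a) and (b), $L_\lambda$ is a
product of factors of the following kinds:
\begin{itemize}
\item $M_d(x)\in\Gamma_d$, with $d$ odd;
\item $\binom{M_{2d}(x)+m-1}{m}=F_{d,2m}\in\Gamma_{2dm}$, with $d$ even;
\item $\binom{x+1}2\binom x2=M_4(x)=F_{2,2}\in\Gamma_4$.
\end{itemize}
These memberships were proved in Section~\ref{sec:Q}, apart from the trivial
$M_1=\Omega_{1,0}$. Lemma~\ref{lem:prod} gives $L_\lambda\in\Gamma_n$. In
case (c), $A_\lambda(t)$ equals $1$ or $8t(1+t)^2+8t^2$.

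In case (d), Theorem~\ref{thm:Wang} covers $n\ge18$. For smaller $n$, write
$J_{2m}(t)=\sum_{k=1}^mc_{m,k}t^k(1+t)^{2m-2k}$. We have $c_{1,1}=1$, and by
\cite[Theorem~4.4]{GZ},
\begin{align*}
  2m\,c_{m,k}={}&\bigl(k(k+1)+2m-2\bigr)c_{m-1,k}
   +\bigl(2+2(k-1)(4m-4k-3)\bigr)c_{m-1,k-1}\\
   &+8(m-k+1)(2m-2k+1)\,c_{m-1,k-2}.
\end{align*}
This yields the following table, in which the six exceptions are visible.
\[
\begin{array}{c|rrrrrrrr}
 n=2m&k=1&2&3&4&5&6&7&8\\\hline
 2&1\\
 4&1&-1\\
 6&1&-1&3\\
 8&1&0&12&-7\\
 10&1&2&36&-10&25\\
 12&1&5&91&91&219&-65\\
 14&1&9&201&652&1710&249&283\\
 16&1&14&399&2593&10532&11319&6586&-583
\end{array}
\]

Conversely, suppose that $A_\lambda$ is palindromic and $\lambda\ne(1^n)$, so
that $n\ge m_1+2$. The center equals the mean, so it is $(n-s)/2$, where
$s=2\delta$ is a nonnegative integer. By \eqref{eq:recip},
\[
  L_\lambda(1-s-x)=(-1)^nL_\lambda(x).
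\]
Therefore $L_\lambda$ has no real zero smaller than $-s$. In particular
$m_1\le s+1$.

\medskip\noindent\underline{Case 1:} $s=0$. Then $n=2m_2$, which is (d).

\medskip\noindent\underline{Case 2:} $s=1$. Then $m_1\le2$ and
$m_2=\binom{m_1}2$, so $(m_1,m_2)$ is $(0,0)$, $(1,0)$ or $(2,1)$. If
$m_d\ge2$ for some odd $d\ge3$, then $M_d(x)+1$ divides $L_\lambda$. This
factor equals $1$ at $x=-1$ and tends to $-\infty$ as $x\to-\infty$, so it
has a zero below $-1$, which is impossible.

It follows that the parts other than $6,10,14,\dots$ together contribute an
even or odd factor to $L_\lambda$. For $d\in\{6,10,14,\dots\}$, equation
\eqref{eq:double} gives
\[
  M_d(-2)=M_d(2)+M_{d/2}(2)>M_d(2)>0.
\]
Since $|L_\lambda(-2)|=L_\lambda(2)>0$, no such part occurs. We are in case
(a) or (b).

\medskip\noindent\underline{Case 3:} $s\ge2$. We have
$(s-1)n=m_1(m_1-1)-2m_2$, which forces $m_1\ge3$. Using $s-1\ge m_1-2$ we get
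\[
  (m_1-2)(n-m_1)+2m_2\le m_1.
\]
If $m_2\ge1$, the left side is at least $2m_1-2>m_1$. So $m_2=0$ and
$n-m_1\ge3$. This leaves only $m_1=3$ and $n=6$, that is,
$\lambda=(3,1,1,1)$.
\end{proof}

\section{Symmetrized descent polynomials and fixed points}
\label{sec:threshold}

This section is devoted to Theorem~\ref{thm:T}, which we recall.

\thmT*

All asymptotic notation refers to $n\to\infty$ and is uniform in $\lambda$.
Implied constants may depend on $\eps$, and $a\gg b$ means that $a$ is at
least a positive constant times $b$. In this section $\pi$ denotes the usual
constant. Write
\[
  \widetilde A_\lambda(t)=\sum_k\gamma_kt^k(1+t)^{n-1-2k},\qquad
  G(c)=\sum_k\gamma_kc^{n-1-2k}.
\]
Since $m_1\le n-2m_2$, the definition of $\delta$ gives
\begin{equation}\label{eq:delta}
  m_1^2\le2n\delta,\qquad n-2m_2\le2n\delta.
\end{equation}
We treat small $k$ by a direct estimate and the other $k$ by the saddle point
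method.

\begin{lemma}\label{lem:small}
If $n$ is large and $\delta\le1$, then $\gamma_k\ge0$ for all
$k\le n^{19/20}$.
\end{lemma}

\begin{proof}
Put $L^\pm(x)=(\pm1)^nL_\lambda(\pm x)$ and $f=L^++L^-$. With
$g=t/(1+t)^2$ we have
\[
  \sum_k\gamma_kg^{k+1}=\Bigl(\frac{1-t}{1+t}\Bigr)^{n+1}\sum_{x\ge1}f(x)t^x,
  \qquad \frac{dg}g=\frac{1-t}{1+t}\,\frac{dt}t.
\]
Taking residues at $0$ gives
\[
  \gamma_k=\sum_{j=0}^kf(k+1-j)\,[t^j]\,(1-t)^{n+2}(1+t)^{2k-n}.
\]
The coefficient of $t^j$ here is $1$ for $j=0$, and it is always at most
$(2n+2)^j$ in absolute value. So it suffices to prove, for both signs and all
integers $1\le x\le n^{19/20}$, that
\begin{equation}\label{eq:growth}
  L^\pm(x+1)\ge(4n+4)L^\pm(x)\ge0.
\end{equation}

Fix the sign and put $N_d(x)=(\pm1)^dM_d(\pm x)$. Then
\begin{equation}\label{eq:Lpm}
  L^\pm(x)=\prod_d\frac1{m_d!}\prod_{j=0}^{m_d-1}\bigl(N_d(x)+(\pm1)^dj\bigr).
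\end{equation}
For $d\ge2$ and real $y\ge2$, the bound \eqref{eq:sd} gives
\begin{equation}\label{eq:Nd}
  \tfrac12y^d\le dN_d(y)\le\tfrac32y^d,\qquad N_d'(y)\ge\tfrac34y^{d-1}.
\end{equation}
Also $N_1(x)=x$, $N_2(1)\in\{0,1\}$, and $N_d(1)=0$ for $d\ge3$. So at
positive integers each $N_d$ is a nonnegative integer, and hence
$L^\pm\ge0$ there.

By \eqref{eq:delta}, $m_1\le\sqrt{2n}$. Thus $L^\pm(1)=0$, unless the sign is
negative and $\lambda$ is $(2^{m_2})$ or $(2^{m_2},1)$. In that event
$L^-(1)=1$ and $L^-(2)\ge\binom{m_2+2}2$. This proves \eqref{eq:growth} for
$x=1$.

Now let $x\ge2$. We may assume $L^\pm(x)>0$, so that every factor in
\eqref{eq:Lpm} is positive. When $x$ is replaced by $x+1$, the factor indexed
by $(d,j)$ is multiplied by at least
\begin{equation}\label{eq:ratio}
  \frac{N_d(x+1)+j}{N_d(x)+j}\ge1.
\end{equation}
For $d\ge2$, integrality and \eqref{eq:Nd} give
\[
  N_d(x+1)\ge N_d(x)+2,\qquad
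  \frac{N_d(x+1)}{N_d(x)}\ge\Bigl(1+\frac1x\Bigr)^{d/2}\ge e^{d/(3x)}.
\]
If $j\le N_d(x)$, the AM--GM inequality then shows that \eqref{eq:ratio} is
at least $e^{d/(6x)}$. Therefore
\[
  \frac{L^\pm(x+1)}{L^\pm(x)}\ge e^{T/(6x)},\qquad\text{where}\quad
  T=\sum_{d\ge2}d\min\{m_d,N_d(x)\}.
\]
This proves \eqref{eq:growth} when $T\ge x\log^2n$.

Otherwise $T<n/2\le\sum_{d\ge2}dm_d$. So $m_d>N_d(x)$ for some $d\ge2$, and
hence $T\ge x^2/2$. It follows that $x<2\log^2n$ and $T<2\log^4n$. Every part
of $\lambda$ is at most $T$, so some $d\ge2$ has $m_d\ge n/(2T^2)>T$. For
this $d$ we must have $N_d(x)\le T$, and so
\[
  \frac{L^\pm(x+1)}{L^\pm(x)}
  \ge\prod_{j=0}^{m_d-1}\frac{N_d(x)+2+j}{N_d(x)+j}
  \ge\frac{m_d^2}{(T+1)^2}\ge4n+4.\qedhere
\]
\end{proof}

For the remaining coefficients, factor
$L_\lambda(y+\frac12)=\frac{|\C_\lambda|}{n!}\prod_{j=1}^n(y+\rho_j)$ over
$\mathbb C$, and define
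\[
  \beta(w)=\frac1{n!}\int_0^\infty e^{-\xi}\prod_{j=1}^n(\xi+2w\rho_j)\,d\xi,
  \qquad K(w)=e^{-w}\beta(w)+e^w\beta(-w).
\]
Thus $\beta$ is a polynomial of degree at most $n$, and $K$ is even. The
identity in the next lemma is a form of the classical Lipschitz summation
formula.

\begin{lemma}\label{lem:sum}
Let $w\ne0$ and $|\im w|\le\pi/2$, and put $w_l=w+\pi il$. Then
\begin{equation}\label{eq:sum}
  \frac{G(2\cosh w)}{|\C_\lambda|}
  =\sum_{l\in\mathbb Z}\Bigl(\frac{\sinh w}{w_l}\Bigr)^{n+1}K(w_l).
\end{equation}
Delete the term $l=0$ and at most one other term. If $|w_l|\ge y>0$ for all
remaining $l$, then the remaining terms have sum
\[
  O\Bigl((1+y^2)\,e^{|w|}\,\Bigl|\frac{\sinh w}y\Bigr|^{n+1}
  \max_{|z|=2y}|\beta(z)|\Bigr).
\]
\end{lemma}

\begin{proof}
Differentiating the expansion $1/\sinh w=\sum_l(-1)^l/w_l$ gives, for
$\re w>0$ and $j\ge0$,
\[
  \sum_{x\ge1}(x-\tfrac12)^je^{-(2x-1)w}=j!\sum_l\frac{(-1)^l}{(2w_l)^{j+1}}.
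\]
If $\prod_j(y+\rho_j)=\sum_ja_jy^j$, then
$n!\,\beta(w)=\sum_ja_j\,j!\,(2w)^{n-j}$. So Theorem~\ref{thm:GR} with
$t=e^{-2w}$ yields
\[
  e^{nw}A_\lambda(e^{-2w})
  =|\C_\lambda|\sum_l(-1)^l\Bigl(\frac{\sinh w}{w_l}\Bigr)^{n+1}\beta(w_l).
\]
By analytic continuation this holds for all $w\notin\pi i\mathbb Z$. Multiply
by $e^{-w}$, and add the same identity with $(w,l)$ replaced by $(-w,-l)$.
The left side becomes
$e^{(n-1)w}\widetilde A_\lambda(e^{-2w})=G(2\cosh w)$. As
$e^{\pm w_l}=(-1)^le^{\pm w}$, we obtain \eqref{eq:sum}.

For $p\ge1$, the sum of $(-1)^lw_l^{-p}$ over the remaining $l$ is
$O((1+y^2)y^{-p})$, uniformly in $p$. For $p\ge2$ this follows from
$\sum_{l\ne0}|w_l|^{-2}=O(1)$. For $p=1$, pairing consecutive terms shows
that the sum is $O(1)$. Apply this with $p=n+1-j$ to each monomial
$\beta_jz^j$ of $\beta(z)$, and use Cauchy's estimate
$|\beta_j|y^j\le2^{-j}\max_{|z|=2y}|\beta(z)|$.
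\end{proof}

\begin{lemma}\label{lem:beta}
Put $\nu=4m_2^2/n^2\in[0,1]$ and $W=n^{1/15}$. The following estimates hold
uniformly for complex $w$.
\begin{enumerate}
\item[(i)] If $|w|\le W/(1+\delta)$, then
$\beta(w)=(1+o(1))\,e^{2\delta w+\nu w^2}$.
\item[(ii)] If $\delta\le1$ and $|w|\le5$, then
\[
  K(w)=2e^{\nu w^2}\cosh\bigl((1-2\delta)w\bigr)+o\bigl(|\cosh w|+\delta\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $D=1+\delta$. Up to a constant, $L_\lambda$ is the product of the monic
polynomials $dM_d(x)+dj$ with $0\le j<m_d$. For $d\ge2$ and $|x|\ge2$ we have
$|dM_d(x)|\ge|x|^d/2$ by \eqref{eq:sd}, while $dj\le n$. Together with
\eqref{eq:delta} for $d=1$, this gives $\max_j|\rho_j|=O(\sqrt{nD})$.

By \eqref{eq:lead}, $\sum_j\rho_j=n\delta$. We next compute $\sum_j\rho_j^2$.
In the variable $y=x-\frac12$, the factors with $d=2$ are $y^2+2j-\frac14$,
and they contribute $-2m_2^2+O(n)$. Those with $d=1$ contribute $O(m_1^3)$. A
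factor with $d\ge3$ has no term $x^{d-1}$, and its coefficient of $x^{d-2}$
is $0$ or $-1$, so it contributes $O(d)$. Hence
\[
  \sum_j\rho_j^2=-2m_2^2+O\bigl((nD)^{3/2}\bigr).
\]

Let $P(u)=\prod_j(1+\rho_ju)$, and let $\xi$ be a random variable with the
gamma density $\xi^ne^{-\xi}/n!$. Then $\beta(w)=\mathbb E\,P(2w/\xi)$.
Suppose $|w|\le W/D$. For $\xi\ge n/2$ we have $2w\rho_j/\xi=O(Wn^{-1/2})$,
so
\begin{equation}\label{eq:logP}
  \log P(2w/\xi)=2\delta w\,\frac n\xi+\nu w^2\,\frac{n^2}{\xi^2}
  +O(W^3n^{-1/2}).
\end{equation}
This is $O(W^2)$. On the central range $|\xi-n|\le n^{3/4}$ it is
$2\delta w+\nu w^2+o(1)$.

By the Chernoff bound, $\xi$ lies outside the central range with probability
$O(e^{-\sqrt n/4})$. On the range $\xi<n/2$, where \eqref{eq:logP} is not
available, put $a=2|w|\max_j|\rho_j|=o(n)$. That range contributes at most
\[
  \frac1{n!}\int_0^{n/2}(\xi+a)^ne^{-\xi}\,d\xi
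  \le e^a\,\mathbb P(\xi\le n/2+a)=O(e^{-n/10}).
\]
So all noncentral $\xi$ together contribute $O(e^{-n^{1/3}})$ to $\beta(w)$.
Since $|e^{2\delta w+\nu w^2}|\ge e^{-3W^2}$, part (i) follows.

For (ii), write
\[
  K(w)=\bigl(\beta(w)+\beta(-w)\bigr)\cosh w-\bigl(\beta(w)-\beta(-w)\bigr)\sinh w.
\]
In view of (i), it suffices to show that
\begin{equation}\label{eq:odd}
  \beta(w)-\beta(-w)=2e^{\nu w^2}\sinh(2\delta w)+o(\delta).
\end{equation}
The $\rho_j$ coming from $d=2$ occur in pairs $\pm\rho$, and by
\eqref{eq:delta} there are at most $2n\delta$ others. If $\delta=0$, then
$\beta$ is even and \eqref{eq:odd} is exact. Otherwise $\delta\ge1/(2n)$, so
the noncentral $\xi$ contribute $o(\delta)$. For central $\xi$, the part of
$\log P(2w/\xi)$ that is odd in $w$ equals
\[
  2\delta w\,\frac n\xi+O\bigl(n\delta\cdot n^{-3/2}\bigr)=2\delta w+o(\delta),
\]
and the even part equals $\nu w^2+o(1)$. This gives \eqref{eq:odd}.
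\end{proof}

Each $c\in\mathbb C\setminus(-\infty,-2]$ can be written as $c=2\cosh w$ with
$|\im w|<\pi$, and $w$ is unique up to sign. Every even entire function of
$w$ is then an analytic function of $c$. This applies to $K(w)$ and to the
zero-free function
\[
  \phi(c)=\frac{\sinh w}w.
\]
Let $\tau$ be the probability measure on $[2,\infty)$ that is the sum of a
mass $\frac12$ at $s=2$ and the image of $du/(u^2+\pi^2)$, $u>0$, under
$s=2\cosh u$. For $R>0$ put $p=R/(R+s)$ and
\[
  E(R)=\int p\,d\tau(s),\qquad v(R)=\int p(1-p)\,d\tau(s).
\]
The function $E$ increases continuously from $0$ to $1$.

\begin{lemma}\label{lem:phi}
We have $E(R)=R\phi'(R)/\phi(R)$. Uniformly in $R>0$,
\begin{align*}
  |\phi(Re^{i\alpha})|&\le\phi(R)\,e^{-v(R)\alpha^2/5}&&(|\alpha|<\pi),\\
  \log\frac{\phi(Re^{i\alpha})}{\phi(R)}
  &=iE(R)\alpha-\tfrac12v(R)\alpha^2+O\bigl(v(R)|\alpha|^3\bigr)
  &&(|\alpha|\le\pi/2).
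\end{align*}
\end{lemma}

\begin{proof}
Differentiation gives
\begin{equation}\label{eq:logder}
  \frac{\phi'(c)}{\phi(c)}=\frac c{c^2-4}-\frac1{2w\sinh w}.
\end{equation}
This function is analytic in the slit plane and tends to $0$ at infinity.
Near $c=-2$ it equals $\frac1{2(c+2)}+O(|c+2|^{-1/2})$. At the point
$c=-2\cosh u$ on the upper edge of the slit we have $w=u+\pi i$, so the
imaginary part there is $-\pi/\bigl(2(u^2+\pi^2)\sinh u\bigr)$. Cauchy's
formula on a keyhole contour now gives $\phi'(c)/\phi(c)=\int d\tau(s)/(c+s)$.
This proves the first assertion, and it shows that
\[
  \log\frac{\phi(Re^{i\alpha})}{\phi(R)}=\int\log(1-p+pe^{i\alpha})\,d\tau(s).
\]
The inequality follows from $|1-p+pe^{i\alpha}|^2=1-2p(1-p)(1-\cos\alpha)$
and $1-\cos\alpha\ge\alpha^2/5$. The expansion follows from Taylor's formula,
since the third derivative of the integrand in $\alpha$ is $O(p(1-p))$ for
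$|\alpha|\le\pi/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:T}]
Suppose first that $\delta\ge1+\eps$. Define $\psi$ by
$(2\delta-1)\psi=\frac\pi2(1+\eps)$. Then $\psi=O(1/\delta)$ and
$\psi\le\frac\pi2\cdot\frac{1+\eps}{1+2\eps}$, so $\pi-\psi\ge(1+\eps)\psi$.
Apply Lemma~\ref{lem:sum} with $w=i\psi$ and $y=(1+\eps)\psi$, deleting only
$l=0$. By Lemma~\ref{lem:beta}(i),
\[
  \frac{G(2\cos\psi)}{|\C_\lambda|}=\Bigl(\frac{\sin\psi}\psi\Bigr)^{n+1}
  \Bigl(2e^{-\nu\psi^2}\cos\frac{\pi(1+\eps)}2+o(1)\Bigr).
\]
This is negative for large $n$. As $2\cos\psi>0$, some $\gamma_k$ is
negative.

\medskip
Now consider $\delta\le1-\eps$. If the theorem fails, there is a sequence of
triples $(n,\lambda,k)$ with $n\to\infty$ and $\gamma_k<0$. By
Lemma~\ref{lem:small} we may assume $k>n^{19/20}$. Put $r=n-1-2k$. After
passing to a subsequence, either $r$ is constant or $r\to\infty$. In the
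first case let $R=1/n$. In the second define $R$ by $(n+1)E(R)=r$.

Write $R=2\cosh w_0$ with $w_0\in[0,\infty)\cup i(0,\pi/2)$. If $R\ge3$, then
\eqref{eq:logder} gives
\[
  \frac{2k+2}{n+1}=1-E(R)=\frac{\coth w_0}{w_0}-\frac1{\sinh^2w_0}\le\frac2{w_0}.
\]
So in all cases $w_0=O(n^{1/20})$, and $w=O(n^{1/20})$ on the circle $|c|=R$.

Since $G(-c)=(-1)^rG(c)$, Cauchy's formula reads
\[
  \pi\gamma_kR^r=\int_{-\pi/2}^{\pi/2}G(Re^{i\alpha})e^{-ir\alpha}\,d\alpha.
\]
For $c=Re^{i\alpha}$ with $0<|\alpha|\le\pi/2$, choose $w$ with
$0<\im w\le\pi/2$. Put $H(c)=\phi(c)^{n+1}K(w)$. The terms $l=0$ and $l=-1$
of \eqref{eq:sum} are $H(c)$ and $(-1)^rH(-c)$. All other $l$ satisfy
$|\im w_l|\ge\pi$, so Lemma~\ref{lem:sum} applies with
$y=\sqrt{|w|^2+1}=O(n^{1/20})$. By Lemmas~\ref{lem:beta}(i)
and~\ref{lem:phi}, the sum of those terms has modulus at most
\[
  e^{O(y^2)}\,|\phi(c)|^{n+1}(1-y^{-2})^{(n+1)/2}
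  =O\bigl(\phi(R)^{n+1}e^{-\sqrt n}\bigr).
\]
The two main terms combine into one integral over the whole circle. With
$2\cosh w=Re^{i\alpha}$,
\begin{equation}\label{eq:main}
  \frac{\pi\gamma_kR^r}{|\C_\lambda|\,\phi(R)^{n+1}}
  =\int_{-\pi}^{\pi}\Bigl(\frac{\phi(Re^{i\alpha})}{\phi(R)}\Bigr)^{n+1}
   K(w)\,e^{-ir\alpha}\,d\alpha+O(e^{-\sqrt n}).
\end{equation}
We show that the right side is eventually positive, which is a contradiction.

\medskip\noindent\underline{Case 1:} $r$ is constant. Here $c=e^{i\alpha}/n$
and $w=\pi i/2+O(1/n)$. By \eqref{eq:logder}, $\phi'(0)/\phi(0)=1/\pi$. So the
first factor of the integrand tends uniformly to
$\exp((e^{i\alpha}-1)/\pi)$. The addition formula gives
\[
  2\cosh\bigl((1-2\delta)w\bigr)=c+2\sin\pi\delta+O(\delta/n).
\]
By Lemma~\ref{lem:beta}(ii), the right side of \eqref{eq:main} is therefore
\[
  \frac{2\pi\,e^{-1/\pi-\nu\pi^2/4}}{\pi^r\,r!}
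  \Bigl(2\sin\pi\delta+\frac{\pi r}n\Bigr)+o\Bigl(\delta+\frac1n\Bigr).
\]
We have $\sin\pi\delta\ge2\min(\delta,1-\delta)\ge2\eps\delta$. If $r=0$, then
$n$ is odd, and so $\delta\ge1/(2n)$. For every $r$ the main term is thus
$\gg\delta+1/n$, as needed.

\medskip\noindent\underline{Case 2:} $r\to\infty$. Put
\[
  \sigma^2=(n+1)v(R),\qquad \ell=1+|w_0|,\qquad a=1-2\delta,\qquad
  K_0=2e^{\nu w_0^2}\cosh(aw_0).
\]
We claim that $\sigma/\ell\to\infty$, that $K_0\gg1/n$, and that
\begin{equation}\label{eq:claim}
  |K(w)|\le K_0\,e^{O(1+\ell|\alpha|)}\ \text{ for all $\alpha$},\qquad
  K(w)/K_0\to1\ \text{ if $\ell\alpha\to0$}.
\end{equation}

Suppose $R\ge3$. The range $w_0\le u\le w_0+1$ in the definition of $\tau$
gives $v(R)\gg w_0^{-2}$. Hence $\sigma/\ell\gg\sqrt n/w_0^2\to\infty$.
Clearly $K_0\ge2$. Along the circle $|dw/d\alpha|=|c|/|c^2-4|^{1/2}\le2$, so
we can choose $w$ with $|w-w_0|\le2|\alpha|$. Lemma~\ref{lem:beta}(i) gives
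\[
  K(w)=e^{\nu w^2}\bigl((1+o(1))e^{-aw}+(1+o(1))e^{aw}\bigr),
\]
and \eqref{eq:claim} follows because $|a|\le1$.

Suppose $R<3$. Then $|w|\le5$ on the circle, and $\ell$ is bounded. Since
$1-p\ge\frac25$ and $p\le R/2$, we have $\sigma^2\ge2r/5\to\infty$ and
$R\ge2r/(n+1)$. Moreover
\begin{equation}\label{eq:K0}
  K_0\gg R+\delta.
\end{equation}
This is clear for $R\ge2$. For $R<2$ write $w_0=i\psi$. Then \eqref{eq:K0}
follows from
\[
  \cos(a\psi)\ge1-\frac{2|a|\psi}\pi
  \ge\max\Bigl\{1-\frac{2\psi}\pi,\ 1-|a|\Bigr\}
  \ge\max\Bigl\{\frac R\pi,\ 2\eps\delta\Bigr\}.
\]
As a function of $c$, the expression $2e^{\nu w^2}\cosh(aw)$ is analytic and
uniformly bounded on the slit disc $|c|<4$. It is therefore uniformly
Lipschitz on $\{|c|\le3,\ \re c\ge-1\}$. At the points of our circle outside
this set we have $R|\alpha|\ge1$. So the expression equals $K_0+O(R|\alpha|)$
on the whole circle, and Lemma~\ref{lem:beta}(ii) gives
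\[
  K(w)=K_0+O(R|\alpha|)+o(R+\delta).
\]
With \eqref{eq:K0}, this completes the proof of the claim.

Finally, substitute $\alpha=u/\sigma$ in \eqref{eq:main}. By
Lemma~\ref{lem:phi}, the choice of $R$ and the claim, the integrand divided
by $K_0$ tends to $e^{-u^2/2}$ for each fixed $u$, and it is
$O(e^{|u|-u^2/5})$. By dominated convergence the integral is asymptotic to
$\sqrt{2\pi}\,K_0/\sigma\gg n^{-3/2}$. This exceeds the error term in
\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:T}]
The class of involutions with $m$ fixed points has $\delta=m^2/(2n)$, which
gives (a).

In (b), every class in $\C$ has $0\le\delta\le1-\eps/2$. Let $h(t)$ be the
descent polynomial of $\C$, which we may assume is nonzero. By
Theorem~\ref{thm:T}, $h(t)+t^{n-1}h(1/t)$ is $\gamma$-positive. The center of
$h$ is the mean of $\des$ on $\C$, which lies in $(n/2-1,n/2]$. So the center
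is $(n-1)/2$ or $n/2$, and $h(t)+t^{n-1}h(1/t)$ equals $2h(t)$ or
$(1+t)h(t)/t$, respectively. In both cases $h$ is $\gamma$-positive.
\end{proof}

\section{Concluding remarks and open problems}

We have shown positivity by inequalities, which do not reveal what the
$\gamma$-coefficients count. For $\lambda=(1^n)$ the following question was
raised in \cite{GZ}, and we have not answered it even in that case.

\begin{prob}
Find a set of objects counted by the $\gamma$-coefficients of $Q_\lambda(t)$.
\end{prob}

A possible starting point is Steinhardt's extension \cite{Stei} of the
Gessel--Reutenauer bijection. It trades pairs of $d$-cycles for $2d$-cycles,
much as \eqref{eq:F} groups them. Dilks' conjectured refinement of the
$\gamma$-positivity of $I_n(t)$ by the major index (see \cite{Dilks} and
\cite[Section~5]{Wang}) is also not settled by our results.

We have not made $n_0$ explicit in Theorem~\ref{thm:T}, and the theorem says
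nothing when $\delta(\lambda)\to1$.

\begin{prob}
For each $n$, determine exactly the numbers $m$ for which the involutions in
$\Sym_n$ with $m$ fixed points have a $\gamma$-positive symmetrized descent
polynomial.
\end{prob}

\begin{remark}
Theorem~\ref{thm:Q} does not extend to every union of conjugacy classes whose
descent polynomial is palindromic with center $(n-1)/2$. The normal subgroup
of order $4$ in $\Sym_4$ has descent polynomial
$1+t+t^2+t^3=(1+t)^3-2t(1+t)$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Ath} C.~A. Athanasiadis, Gamma-positivity in combinatorics and
geometry, \emph{S\'em. Lothar. Combin.} 77 (2018), Art.~B77i.

\bibitem{BFJ} P.~Br\"and\'en, L.~Ferroni and K.~Jochemko, Preservation of
inequalities under Hadamard products, arXiv:2408.12386.

\bibitem{CL} J.~Cao and L.~L. Liu, The Eulerian distribution on the
involutions of the hyperoctahedral group is indeed $\gamma$-positive,
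\emph{Graphs Combin.} 37 (2021).

\bibitem{DS} H.~K. Dey and S.~Sivasubramanian, Gamma positivity of the
excedance based Eulerian polynomial in positive elements of classical Weyl
groups, arXiv:1812.02742.

\bibitem{DMP} P.~Diaconis, M.~McGrath and J.~Pitman, Riffle shuffles, cycles,
and descents, \emph{Combinatorica} 15 (1995), 11--29.

\bibitem{Dilks} K.~Dilks, \emph{Involutions on Baxter objects and $q$-gamma
nonnegativity}, Ph.D. thesis, University of Minnesota, 2015.

\bibitem{FS} D.~Foata and M.-P. Sch\"utzenberger, \emph{Th\'eorie
g\'eom\'etrique des polyn\^omes eul\'eriens}, Lecture Notes in Math. 138,
Springer, 1970.

\bibitem{Ful} J.~Fulman, The distribution of descents in fixed conjugacy
classes of the symmetric groups, \emph{J. Combin. Theory Ser. A} 84 (1998),
171--180.

\bibitem{GR} I.~M. Gessel and C.~Reutenauer, Counting permutations with given
cycle structure and descent set, \emph{J. Combin. Theory Ser. A} 64 (1993),
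189--215.

\bibitem{GZ} V.~J.~W. Guo and J.~Zeng, The Eulerian distribution on
involutions is indeed unimodal, \emph{J. Combin. Theory Ser. A} 113 (2006),
1061--1071.

\bibitem{Stei} J.~Steinhardt, Permutations with ascending and descending
blocks, arXiv:0908.4347.

\bibitem{Stem} J.~R. Stembridge, Enriched $P$-partitions, \emph{Trans. Amer.
Math. Soc.} 349 (1997), 763--788.

\bibitem{Wang} D.~Wang, The Eulerian distribution on involutions is indeed
$\gamma$-positive, \emph{J. Combin. Theory Ser. A} 165 (2019), 139--151;
arXiv:1808.08481.

\bibitem{Zeng} J.~Zeng, A fixed-point Worpitzky identity and a positive
binomial transform for type $B$ involutions, arXiv:2609.04922.

\end{thebibliography}

\end{document}
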